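\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Err}{\mathcal E_2}
\newcommand{\PP}{\mathcal P}
\newcommand{\JJ}{\mathcal J}
\newcommand{\bk}{\mathbf k}
\newcommand{\bz}{\mathbf z}
\newcommand{\ba}{\mathbf a}
\newcommand{\be}{\mathbf e}
\newcommand{\e}{\varepsilon}

\title{Fitting Exponential Decays by Least Squares:\\ Conditions for a Single Local Minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least squares fit of $n$ observations by $\lambda_0+\sum_{j=1}^m\lambda_j\exp(k_jt)$, with $k_j<0$. Suppose that the observations are the values at $t_1,t_1+h,t_1+2h,\ldots$, where $t_1\geq h/2$, of a decay whose relaxation spectrum is log-concave on the logarithmic scale, such as a power law. We prove that, for every $m$ and every $n\geq 2m+2$, the error has exactly one local minimum as a function of the ordered rates. We also give an iteration that converges to it from any starting point. For $m=1$ we deduce a test that is read directly from the data: if the observations are equally spaced and strictly monotone, and the log-log plot of their absolute increments is concave, then the error is strictly quasiconvex. This answers a request of Torvisco, Arias and Cabello S\'anchez for sufficient conditions.
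\end{abstract}

\section{Introduction}

The relaxation of a polymer, a dielectric or a living cell is seldom governed by one time constant. It is commonly described as
\begin{equation}\label{e_spectrum}
f(t)=c+\int_{\R}H(y)\exp(-te^y)\,dy,\qquad t>0,
\end{equation}
where $H\geq0$ is the \emph{relaxation spectrum}. In practice $f$ is recorded at finitely many instants and summarized by a constant and a few exponentials, fitted by least squares. This problem is not convex, so the outcome of a numerical method may depend on where it is started.

Two lines of earlier work bear on this difficulty. The first concerns finite data. Varah \cite{varah} exhibited nonuniqueness, Bukac \cite{bukac} studied existence, and Demidenko \cite{demidenko} gave criteria that recognize a global minimum when its residual is small enough. Torvisco, Arias and Cabello S\'anchez \cite{tac} proved that, for one exponential and a constant, the max-norm error is a quasiconvex function of the rate; see also \cite{cheb}. On this fact they built an algorithm, TAC, which needs no initial guess. Their experiments, however, use the Euclidean norm and up to two exponentials, where their proof does not apply. They close by asking which conditions on the data make the Euclidean error quasiconvex.

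The second line concerns integral norms and infinite records \cite{kammler,braess}. The closest precedent of our work is that of Braess and Dyn \cite{braessdyn}. Using total positivity and topological degree, they proved uniqueness of generalized monosplines of least $L_p$-norm under additional hypotheses. Fitting an infinite, equally spaced record of a positive mixture of exponentials amounts to rational approximation of a Markov function in $H^2$. There, uniqueness is known under restrictions on the support of the measure \cite{bw} and, for suitable measures, when the degree is large enough \cite{bsw}.

Our purpose is to prove uniqueness for finite samples, for any number $m$ of exponentials, and with no assumption on the size of the residual. We show that the error has a single local minimum if $H$ is log-concave and $f$ is observed at $n\geq2m+2$ instants with constant step $h$, the first being at least $h/2$. For $m=1$ we also obtain conditions for quasiconvexity that do not mention a spectrum.

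Several ideas are borrowed. That log-concavity can turn a fixed point map into a contraction is familiar from scalar quantization \cite{fleischer,kieffer}. We move quadrature nodes as in A.~Markov's theorem \cite[\S6.12]{szego}. Our iteration is a finite-sample analogue of the rational Krylov algorithm of \cite{irka}, whose local convergence for symmetric systems was proved in \cite{flagg}. The quantization argument relies on translation invariance, which here would mean invariance under dilations of time. A finite sample has no such symmetry, and the conclusion is in fact false for general instants. The main new ingredient is Proposition~\ref{p_dilation}, an inequality for equally spaced instants that takes the place of the missing symmetry.

Section~\ref{s_minima} contains the uniqueness theorem and Section~\ref{s_algorithm} the algorithm. Section~\ref{s_single} treats a single exponential. In Section~\ref{s_relax} we return to \eqref{e_spectrum} and show what happens when the hypotheses are dropped.

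We keep the notation of \cite{tac}. Thus $\R^-=(-\infty,0)$, the vector $T=(T_1,\ldots,T_n)$ holds the observations taken at $t_1<\cdots<t_n$, and
\[
I=(1,\ldots,1),\qquad E(k)=(e^{kt_1},\ldots,e^{kt_n}).
\]
For $\bk=(k_1,\ldots,k_m)$ with $k_1<\cdots<k_m<0$, let $G_{\bk}$ be the span of $I,E(k_1),\ldots,E(k_m)$. The error function is
\[
\Err(\bk)=\min\{\|T-g\|_2: g\in G_{\bk}\}.
\]
No sign is imposed on the coefficients of $g$. A function $F$ on an interval is \emph{quasiconvex} if $F(b)\leq\max\{F(a),F(c)\}$ whenever $a<b<c$, and \emph{strictly quasiconvex} if this inequality is always strict. Zeros are counted with multiplicity. We call $\delta_i=T_i-T_{i+1}$, $1\leq i<n$, the \emph{drops} of $T$.

\begin{definition}\label{d_admissible}
The vector $T$ is admissible if its drops are positive and there is a log-concave function $J:\R\to[0,\infty)$ such that
\begin{equation}\label{e_admissible}
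\delta_i=\int_{\R}z^{i-1}(1-z)^2J(y)\,dy,\qquad z=\exp(-e^y),\quad 1\leq i<n.
\end{equation}
\end{definition}

The samples described above are admissible, as we check in Corollary~\ref{c_spectrum}.

\section{Local minima of $\Err$}\label{s_minima}

In this section and the next, $n\geq2m+2$, the instants are equally spaced and $T$ is admissible. Changing the origin and the unit of time only rescales the rates and the vectors $E(k)$, so we take $t_i=i-1$. Then $E(k)=\be(e^k)$, where $\be(z)=(1,z,\ldots,z^{n-1})$.

The proof has three parts:
\begin{enumerate}
\item Define a map $\Phi$ on the rates by means of Gaussian quadrature.
\item Show that every local minimizer of $\Err$ is a fixed point of $\Phi$.
\item Show that $\Phi$ shortens distances on the logarithmic scale.
\end{enumerate}

\subsection{Existence and uniqueness of a Gaussian formula in each $U_\zeta$}

Let $\PP$ be the space of real polynomials of degree at most $n-2$. We identify $v\in I^\perp$ with
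\[
Q(z)=\frac{\langle v,\be(z)\rangle}{1-z}=\sum_{i=1}^{n-1}(v_1+\cdots+v_i)z^{i-1}\in\PP,
\]
and give $\PP$ the inner product of $I^\perp$. Let $\tau\in\PP$ correspond to the projection of $T$ onto $I^\perp$. Summation by parts and \eqref{e_admissible} give
\begin{equation}\label{e_rho}
\langle\tau,Q\rangle=\sum_{i=1}^{n-1}(v_1+\cdots+v_i)\delta_i=\int Q\,d\rho=:\rho(Q).
\end{equation}
Here $\rho$ is the image of $(1-z)^2J(y)\,dy$ under $y\mapsto z$. It is a finite, nonzero, positive measure on $(0,1)$ without atoms.

Given $\zeta\in[0,\infty)^p$ with $1\leq p\leq n-1$, let $U_\zeta$ be the orthogonal complement in $\PP$ of the multiples of $\prod_b(z-\zeta_b)$. It has dimension $p$ and depends smoothly on $\zeta$.

For $N\leq n$, the Cauchy--Binet formula yields
\begin{equation}\label{e_S}
\det\big[\langle\be(z_a),\be(\zeta_b)\rangle\big]_{a,b=1}^N
=S(\bz;\zeta)\prod_{a<b}(z_b-z_a)(\zeta_b-\zeta_a),
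\end{equation}
where $S(\bz;\zeta)=\sum_\mu s_\mu(\bz)s_\mu(\zeta)$. The $s_\mu$ are the Schur polynomials, and $\mu$ runs over the partitions with at most $N$ parts, each at most $n-N$. All we need is that $S$ is a polynomial with nonnegative coefficients and constant term $1$. In particular, $S\geq1$ for nonnegative arguments.

\begin{lemma}\label{l_chebyshev}
No nonzero element of $U_\zeta$ has $p$ zeros in $[0,\infty)$. For every $\ba\in[0,\infty)^{p-1}$, the space $U_\zeta$ contains
\[
W(z;\ba,\zeta)=S(z,\ba,1;\zeta,1)\prod_{l=1}^{p-1}(z-a_l).
\]
\end{lemma}

\begin{proof}
Taking divided differences in the rows and columns of \eqref{e_S}, we get
\[
S(\bz;\zeta)=\det\big[\langle\be[z_1,\ldots,z_a],\be[\zeta_1,\ldots,\zeta_b]\rangle\big],
\]
also when points are repeated. The vector $v$ of an element $Q\in U_\zeta$ is a combination of the $p+1$ divided differences of $\be$ along the list $(\zeta,1)$. If $Q$ vanishes on a list $\bz\in[0,\infty)^p$, then $v$ is orthogonal to the divided differences along $(\bz,1)$. Since $S(\bz,1;\zeta,1)\neq0$, we get $v=0$.

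For generic $\ba$ and $\zeta$, the polynomial $(1-z)W$ is a constant multiple of the determinant \eqref{e_S} for the lists $(z,\ba,1)$ and $(\zeta,1)$. Expanding along the first row, we write it as $\langle v,\be(z)\rangle$ with $v$ in the span of $I$ and the $\be(\zeta_b)$. It vanishes at $1$, so $v\perp I$ and $W\in U_\zeta$. The general case follows by continuity.
\end{proof}

\begin{lemma}\label{l_gauss}
For each $\zeta\in(0,1)^{2m}$ there are unique nodes $0<z_1<\cdots<z_m<1$ and real weights $c_j$ such that
\begin{equation}\label{e_gauss}
\rho(Q)=\sum_{j=1}^mc_jQ(z_j)\qquad\text{for all }Q\in U_\zeta.
\end{equation}
The weights are positive, and nodes and weights depend smoothly on $\zeta$.
\end{lemma}

\begin{proof}
We use Krein's theorem on the lower principal representation \cite[Ch.~II]{karlin}. It says that, on a Chebyshev space of dimension $2m$ over a compact interval, integration against a finite positive measure with infinite support is given by a formula with $m$ interior nodes and positive weights. By Lemma~\ref{l_chebyshev}, it applies to $U_\zeta$ on $[0,1]$.

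The difference of two formulas involves at most $2m$ points. Elements of $U_\zeta$ take arbitrary values there, so the formulas coincide. Finally, no nonzero $Q\in U_\zeta$ has a double zero at every node. Hence the Jacobian of \eqref{e_gauss} with respect to the weights and nodes is invertible, and the implicit function theorem gives smoothness.
\end{proof}

For $\kappa\in(\R^-)^m$, apply the lemma to $\zeta=(e^{\kappa_1},e^{\kappa_1},\ldots,e^{\kappa_m},e^{\kappa_m})$ and define
\[
\Phi(\kappa)=(\log z_1,\ldots,\log z_m).
\]

\subsection{Where a local minimum can lie}

Write $z_j=e^{k_j}$ and $\omega(z)=\prod_j(z-z_j)$. The space $G_{\bk}^\perp$ corresponds to the multiples of $\omega$ in $\PP$. Hence $\Err=\|R\|$, where $R$ is the orthogonal projection of $\tau$ onto those multiples. This formula extends $\Err$ continuously to the compact set
\[
\Omega=\{\bz:0\leq z_1\leq\cdots\leq z_m\leq1\}.
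\]
The boundary of $\Omega$ accounts for rates that collide, tend to $0$ or tend to $-\infty$. In this section, local minimizers are taken in the whole of $\Omega$.

Put $\nu(Q)=\langle\tau-R,Q\rangle$. The function $\Err^2$ is smooth in $T$ and in the coefficients of $\omega$. It equals the maximum of $2\langle\tau,\omega P\rangle-\|\omega P\|^2$ over $\deg P\leq n-2-m$. So its derivative in a direction $\dot\omega$ is $2\nu(R\dot\omega/\omega)$. We call a point of $\Omega$ \emph{critical} if each root $a$ of $\omega$ satisfies
\begin{gather}
\nu\Big(\frac R{z-a}\Big)\leq0\ \text{ if }a<1,\qquad
\nu\Big(\frac R{z-a}\Big)\geq0\ \text{ if }a>0,\label{e_move}\\
\nu\Big(\frac R{(z-a)^2}\Big)\leq0\ \text{ if $a\in(0,1)$ is a multiple root.}\label{e_split}
\end{gather}
Every interior stationary point is critical. So is every local minimizer: \eqref{e_move} comes from moving one root, and \eqref{e_split} from replacing $(z-a)^2$ by $(z-a)^2-\e$.

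\begin{proposition}\label{p_critical}
Every critical point is interior to $\Omega$. Its rates form a fixed point of $\Phi$, and $\nu$ is the corresponding Gaussian formula.
\end{proposition}

\begin{proof}
Since $\nu$ vanishes on the multiples of $\omega$, it has the form
\[
\nu(Q)=\sum_a\sum_{0\leq l<d_a}b_{a,l}\,Q^{(l)}(a).
\]
Here $a$ runs over the distinct roots of $\omega$, the integer $d_a\geq0$ does not exceed the multiplicity of $a$, and $b_{a,d_a-1}\neq0$ if $d_a>0$. Set $p_a=d_a$ if $a\in\{0,1\}$ and $p_a=2\lceil d_a/2\rceil$ otherwise. Let $\Pi$ be the polynomial equal to $\prod_a|z-a|^{p_a}$ on $[0,1]$. Its degree is at most $2m\leq n-2$, and $\nu(\Pi)=0<\rho(\Pi)$. Therefore $R\neq0$.

Let $Z$ be the list of zeros of $R$ in $[0,1]$ and $r$ its length. As $R\perp U_Z$, the functionals $\nu$ and $\rho$ agree on $U_Z$. This has the following consequence.

\smallskip
\noindent$(*)$ \emph{Let $P\neq0$ be nonnegative on $[0,1]$, with degree less than $r$ and all its roots in $[0,1]$. Then $\nu(P\psi)>0$ for some polynomial $\psi$ that is positive on $[0,1]$.}
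\smallskip

\noindent Indeed, add copies of the point $2$ to the roots of $P$ to form a list $\ba$ of length $r-1$, and take $P\psi=\pm W(\,\cdot\,;\ba,Z)$.

Since $\nu$ vanishes on the multiples of $\Pi$, it follows from $(*)$ that $r\leq\deg\Pi$. On the other hand, the multiplicity $r_a$ of $a$ as a zero of $R$ is at least $\max\{d_a,1\}$, because $\omega$ divides $R$. If $0<a<1$, then $r_a\geq d_a+1$. Otherwise $r_a=d_a\geq1$, so $\nu(R/(z-a))\neq0$, against \eqref{e_move}. Thus $r_a\geq p_a$ for every $a$.

Comparing the two counts, we see that $r_a=p_a$ for every $a$ and that $R=\Pi\psi_0$, where $\psi_0$ has no zeros in $[0,1]$. It is positive there, since $\rho(R)=\|R\|^2>0$. Moreover, $p_a=d_a+1$ at interior roots and $p_a=d_a\geq1$ at roots in $\{0,1\}$.

Let $P_a$ be $\Pi/z$, $\Pi/(1-z)$ or $\Pi/(z-a)^2$, according as $a=0$, $a=1$ or $0<a<1$. It vanishes to order exactly $d_a-1$ at $a$, and to order at least $d_{a'}$ at each other root $a'$. Hence $\nu(P_a\psi)=\psi(a)\nu(P_a)$ whenever $P_a\psi\in\PP$. By $(*)$, we get $\nu(P_a)>0$, and so $\nu(P_a\psi_0)>0$. This contradicts \eqref{e_move} if $a\in\{0,1\}$, and \eqref{e_split} if $a$ is a multiple interior root.

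So all the roots are simple and interior, with $d_a=1$ and $r_a=2$. Then $Z=(z_1,z_1,\ldots,z_m,z_m)$, and $\nu$ is a formula with nodes $z_1,\ldots,z_m$ that is exact on $U_Z$. Lemma~\ref{l_gauss} finishes the proof.
\end{proof}

\subsection{Dilating the rates}

Let $N=2m+1$, so that $N<n$. For $x,\xi\in\R^N$ put
\[
\Sigma(x;\xi)=\log S(e^x;e^\xi),\qquad
w(x;\xi)=(e^{x_1}-1)\,S(e^x;e^\xi)\prod_{a=2}^N(e^{x_1}-e^{x_a}),
\]
where exponentials of lists are taken entrywise. Simultaneous dilation of all the variables is generated by
\[
X=\sum_ax_a\partial_{x_a}+\sum_b\xi_b\partial_{\xi_b}.
\]
Let $\beta(s)=s/(1-e^{-s})$, with $\beta(0)=1$. A direct computation gives $Xw=\Lambda w$, where
\begin{equation}\label{e_Lambda}
\Lambda=\beta(x_1)+\sum_{a=2}^N\big(x_a+\beta(x_1-x_a)\big)+X\Sigma
\end{equation}
is real analytic on $\R^{2N}$.

\begin{proposition}\label{p_dilation}
On $(-\infty,0]^{2N}$, each $\partial_{\xi_b}\Sigma$ is nondecreasing in $x_1$, and $\Lambda$ is strictly increasing in $x_1$.
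\end{proposition}

We postpone the proof and first draw the consequence we are after.

\begin{corollary}\label{c_contraction}
In the coordinates $\log|\kappa_j|$, the Jacobian matrix of $\Phi$ has nonnegative entries, and each of its rows has sum less than $1$.
\end{corollary}

\begin{proof}[Proof of the corollary]
Set $x_N=\xi_N=0$, let $\xi_1,\ldots,\xi_{2m}$ be negative and write $s=x_1$. Then $w=(1-e^s)^2W(e^s)$, where $W\in U_\zeta$ is as in Lemma~\ref{l_chebyshev} and $\zeta=(e^{\xi_1},\ldots,e^{\xi_{2m}})$. For a function $g$ of $s$, put $\JJ[g]=\int g(-e^y)J(y)\,dy$. Let $e^{k_l(\xi)}$ be the nodes in \eqref{e_gauss}. That formula becomes
\begin{equation}\label{e_identity}
\JJ[w]=\sum_{l=1}^m\tilde c_l(\xi)\,w\big|_{s=k_l(\xi)},\qquad\tilde c_l>0,
\end{equation}
an identity in $x_2,\ldots,x_{2m},\xi_1,\ldots,\xi_{2m}$. We may differentiate it in these variables, since $W$ is a polynomial with smooth coefficients.

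Fix $j$ and $\xi$. We evaluate the derivatives at the point where $(x_2,\ldots,x_{2m})$ is the list $(k_1,k_1,\ldots,k_m,k_m)$ with one copy of $k_j$ removed. As a function of $s<0$, the function $w$ then has a simple zero at $k_j$, double zeros at the other $k_l$, and the sign of $s-k_j$ elsewhere. Thus $\JJ[w]=0$, and $C=\tilde c_j\,\partial_sw(k_j)$ is positive. If $g$ is nondecreasing and $\JJ[gw]$ exists, then
\begin{equation}\label{e_markov}
\JJ[gw]=\JJ[(g-g(k_j))w]\geq0,
\end{equation}
with strict inequality if $g$ is strictly increasing.

Apply $\partial_{\xi_b}$ to \eqref{e_identity}. Since $\partial_{\xi_b}w=w\,\partial_{\xi_b}\Sigma$ vanishes at every $k_l$, Proposition~\ref{p_dilation} and \eqref{e_markov} give
\begin{equation}\label{e_monotone}
C\,\partial_{\xi_b}k_j=\JJ[w\,\partial_{\xi_b}\Sigma]\geq0.
\end{equation}
Next apply $X-s\partial_s$, which sends $w$ to $\Lambda w-s\partial_sw$. We obtain
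\begin{equation}\label{e_euler}
C\Big(\sum_b\xi_b\,\partial_{\xi_b}k_j-k_j\Big)=\JJ[\Lambda w]-\JJ[s\partial_sw].
\end{equation}
Both integrals converge, because $|s\partial_sw|$ is at most a constant times $\min\{1,s^2\}$, and $\JJ[\min\{1,s^2\}]<\infty$ by \eqref{e_admissible}. The first one is positive by Proposition~\ref{p_dilation} and \eqref{e_markov}.

Log-concavity takes care of the second. Let $y_j=\log|k_j|$. Since $\JJ[w]=0$, the function $J$ is positive somewhere on each side of $y_j$, so $J(y_j)>0$. For $\e>0$, the expression
\[
J(y+\e)J(y_j)-J(y)J(y_j+\e)
\]
is nonnegative for $y\leq y_j$ and nonpositive for $y\geq y_j$. The same is true of $w(-e^y)$. Integrating their product, we find $\JJ[w(e^{-\e}s)]\geq0$. Equality holds at $\e=0$, so differentiation at $\e=0$, justified by the same bound, gives $-\JJ[s\partial_sw]\geq0$.

Hence \eqref{e_euler} is positive. Dividing by $Ck_j<0$, we get
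\[
\sum_b\frac{\xi_b}{k_j}\,\partial_{\xi_b}k_j<1,
\]
and every term is nonnegative by \eqref{e_monotone}. Now take $(\xi_1,\ldots,\xi_{2m})=(\kappa_1,\kappa_1,\ldots,\kappa_m,\kappa_m)$ and use the chain rule.
\end{proof}

\subsection{Proof of Proposition \ref{p_dilation}}

There are three steps. We record the signs of some second derivatives, rewrite \eqref{e_S} as a generalized Vandermonde determinant, and compare the dilation with two shifts of its exponents.

\subsubsection{Signs of second derivatives}

The next lemma is a standard consequence of total positivity.

\begin{lemma}\label{l_signs}
Let $K$ be a smooth kernel on $\R^2$ whose minors of order at most $p+1$ are positive for increasing arguments, and let $M(x;y)=\det[K(x_a,y_b)]_{a,b=1}^p$. If the $x_a$ are distinct and the $y_b$ are distinct, then
\[
\partial_{x_a}\partial_{y_b}\log|M|\geq0,\qquad
\partial_{x_a}\partial_{x_c}\log|M|\geq0\quad(a\neq c).
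\]
\end{lemma}

\begin{proof}
We may assume that both lists are increasing. Obtain $x'$ and $y'$ by increasing $x_a$ and $y_b$ slightly. By the Desnanot--Jacobi identity,
\[
M(x;y)M(x';y')-M(x';y)M(x;y')
\]
is the product of a minor of order $p+1$ and one of order $p-1$, so it is positive. Letting the increments tend to $0$ gives the first inequality.

For the second, let $x_a<x_a'<x_c<x_c'$. Denote by $[u,v]$ the minor with $u,v$ in place of $x_a,x_c$ and its arguments in increasing order. The three-term Pl\"ucker relation reads
\[
[x_a,x_c][x_a',x_c']-[x_a,x_c'][x_a',x_c]=[x_a,x_a'][x_c,x_c']>0,
\]
and we conclude in the same way.
\end{proof}

Let $D(x;\xi)$ be the determinant \eqref{e_S} at $\bz=e^x$, $\zeta=e^\xi$. Until the last paragraph of the proof, we assume that the $x_a$ are negative and distinct, and likewise the $\xi_b$. By \eqref{e_S} and $N<n$, the lemma applies to $D$, so
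\begin{equation}\label{e_cross}
\partial_{x_1}\partial_{\xi_b}\Sigma=\partial_{x_1}\partial_{\xi_b}\log|D|\geq0.
\end{equation}

\subsubsection{A determinant of order $2N$}

Put
\begin{gather*}
u=(x_1,\ldots,x_N,-\xi_1,\ldots,-\xi_N),\\
\eta=(0,1,\ldots,N-1,\ n,n+1,\ldots,n+N-1),
\end{gather*}
and let $A=\det[e^{u_j\eta_p}]_{j,p=1}^{2N}$ and $\ell=\log|A|$. We claim that
\begin{equation}\label{e_loewner}
\log|D|=\ell-\sum_{a,b}\log(1-e^{x_a+\xi_b})+(\text{a function of }\xi).
\end{equation}
This is a form of the classical identity for L\"owner determinants. To prove it, write $z_a=e^{x_a}$ and $y_b=e^{-\xi_b}$. The entries of $D$ are $y_b^{1-n}(z_a^n-y_b^n)/(z_a-y_b)$, while $A$ is the determinant of the monomials $z^{\eta_p}$ at the points $z_1,\ldots,z_N,y_1,\ldots,y_N$. Replace these monomials by
\[
L_b(z)=\prod_{c\neq b}(z-y_c)\quad\text{and}\quad(z^n-y_b^n)L_b(z),\qquad1\leq b\leq N.
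\]
This change of basis depends only on $\xi$. The last $N$ polynomials vanish at every $y_c$, so the matrix becomes block triangular. Up to a nonzero factor depending on $\xi$, the determinant $A$ is therefore
\[
\det\big[(z_a^n-y_b^n)L_b(z_a)\big]=\det\Big[\frac{z_a^n-y_b^n}{z_a-y_b}\Big]\prod_{a,b}(z_a-y_b),
\]
and \eqref{e_loewner} follows.

Subscripts on $\ell$ will denote derivatives with respect to the $u_j$. Set
\[
d_j=u_1-u_j,\qquad\chi(d)=e^d+e^{-d}-2.
\]
All the minors of the kernel $e^{u\eta}$ are positive for increasing arguments, so Lemma~\ref{l_signs} applies to $A$ as well. Together with \eqref{e_cross} and \eqref{e_loewner}, it gives
\begin{equation}\label{e_bounds}
\ell_{1j}\geq0\quad(j>1),\qquad\ell_{1j}\,\chi(d_j)\leq1\quad(j>N).
\end{equation}
Moreover, $\sum_j\ell_j=\sum_p\eta_p$ is constant, so $\ell_{11}=-\sum_{j>1}\ell_{1j}$.

\subsubsection{Raising and lowering an exponent}

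Let $A^+$ be the determinant $A$ with the exponent $n+N-1$ replaced by $n+N$. Let $A^-$ be $A$ with the exponent $n$ replaced by $n-1$. Then
\begin{equation}\label{e_shift}
\sum_je^{u_j}(\partial_{u_j}-N+1)A=nA^+,\qquad\sum_je^{-u_j}\partial_{u_j}A=nA^-.
\end{equation}
Indeed, the first operator raises each exponent $\eta_p$ in turn, with coefficient $\eta_p-N+1$. The second lowers it, with coefficient $\eta_p$. All the resulting terms but one have a repeated column or a zero coefficient.

Integrate the first inequality of Lemma~\ref{l_signs} with respect to the exponent that changes. This shows that $A^+/A$ has nonnegative derivative in $u_1$, and that $A^-/A$ has nonpositive derivative. (These are instances of the monotonicity of quotients of Schur polynomials in \cite{kharetao}.) Dividing \eqref{e_shift} by $A$ and differentiating in $u_1$, we obtain
\begin{equation}\label{e_two}
\ell_1\geq N-1+\sum_{j>1}\ell_{1j}(1-e^{-d_j}),\qquad
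\ell_1\geq\sum_{j>1}\ell_{1j}(e^{d_j}-1).
\end{equation}
The quantity we have to estimate is
\[
\partial_{x_1}X\ell=\ell_1+\sum_ju_j\ell_{1j}=\ell_1-\sum_{j>1}\ell_{1j}d_j.
\]
Note that $\beta'(d)=(e^d-1-d)/\chi(d)$ lies in $(0,1)$. It is increasing, because $\beta(2v)=v+v\coth v$ and $(v\coth v)''=2(v\coth v-1)/\sinh^2v>0$.

Take $\theta=\beta'(x_1)$ and add the inequalities \eqref{e_two} with weights $\theta$ and $1-\theta$. Since
\[
\theta(1-e^{-d})+(1-\theta)(e^d-1)-d=\chi(d)\big(\beta'(d)-\theta\big),
\]
we get
\[
\partial_{x_1}X\ell\geq\theta(N-1)+\sum_{j>1}\ell_{1j}\,\chi(d_j)\big(\beta'(d_j)-\theta\big).
\]
This choice of $\theta$ separates the two groups of variables. If $2\leq j\leq N$, then $d_j=x_1-x_j>x_1$, and the $j$th term is nonnegative by \eqref{e_bounds}. If $j=N+b$, then $d_j=x_1+\xi_b<x_1$, and the term is at least $\beta'(d_j)-\theta$, again by \eqref{e_bounds}. Hence
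\[
\partial_{x_1}X\ell\geq\sum_{b=1}^N\beta'(x_1+\xi_b)-\beta'(x_1).
\]
As $X\log(1-e^{x_a+\xi_b})=\beta(x_a+\xi_b)$, formula \eqref{e_loewner} turns this into
\[
\partial_{x_1}X\log|D|+\beta'(x_1)\geq0.
\]
The left side is $\partial_{x_1}\Lambda$, because $w$ and $(e^{x_1}-1)D$ differ by a factor independent of $x_1$.

By continuity, this inequality and $\partial_{x_1}\partial_{\xi_b}\Sigma\geq0$ hold on all of $(-\infty,0]^{2N}$. It remains to prove strictness. The first derivatives of $\Sigma$ are nonnegative and bounded, since $S$ is a polynomial with nonnegative coefficients. So \eqref{e_Lambda} shows that $\Lambda\to\infty$ as $x_1\to+\infty$ with the other variables fixed. Being analytic in $x_1$ on $\R$, the function $\Lambda$ is constant on no interval. This proves Proposition~\ref{p_dilation}.\qed

\subsection{Main Result}

\begin{theorem}\label{t_main}
Let $m\geq1$ and $n\geq2m+2$. Suppose that the instants are equally spaced and that $T$ is admissible. Then:
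\begin{enumerate}
\item $\Err$ has exactly one local minimizer in $\Omega$. Its rates satisfy $-\infty<k_1^*<\cdots<k_m^*<0$, and $\Err$ has no other stationary point in the interior of $\Omega$.
\item The best approximation $\lambda_0I+\sum_j\lambda_jE(k_j^*)$ has $\lambda_1,\ldots,\lambda_m>0$, and the Hessian of $\Err^2$ at $\bk^*$ is positive definite.
\item For every data vector close enough to $T$, admissible or not, the error has exactly one local minimizer in $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider on $(\R^-)^m$ the distance $\operatorname{dist}(\kappa,\kappa')=\max_j|\log(\kappa_j/\kappa_j')|$. Integrating Corollary~\ref{c_contraction} along a segment in logarithmic coordinates, we see that $\Phi$ strictly decreases the distance between different points. So $\Phi$ has at most one fixed point, and by Proposition~\ref{p_critical} there is at most one critical point. Since $\Omega$ is compact, $\Err$ attains its minimum. This proves the first item.

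At the minimizer, $\nu(Q)=\sum_j\lambda_j(1-z_j)Q(z_j)$ is a Gaussian formula, so $\lambda_j>0$ for $j\geq1$. To study the Hessian, let $K_z\in\PP$ represent evaluation at $z$, and put
\[
R=\tau-\sum_jc_jK_{z_j},\qquad F(\mathbf c,\bz)=\|R\|^2.
\]
Then $\Err^2=\min_{\mathbf c}F$ in the interior of $\Omega$, and the gradient of $F$ has entries $-2R(z_j)$ and $-2c_jR'(z_j)$. For distinct $\zeta_j$, the Gaussian formula for the list $(\zeta_1,\zeta_1,\ldots,\zeta_m,\zeta_m)$ is determined by the equations $R(\zeta_j)=R'(\zeta_j)=0$. At the minimizer, a null vector $(\dot{\mathbf c},\dot\bz)$ of the Hessian of $F$ solves the linearization of these equations with $\dot\zeta=\dot\bz$. Thus $\dot\bz$ is fixed by the derivative of $\Phi$, written in the variables $z_j$. That derivative has spectral radius less than $1$, so $\dot\bz=0$, and then $\dot{\mathbf c}=0$. The Hessian of $F$ is therefore positive definite, and so is its Schur complement, the Hessian of $\Err^2$.

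For the last item, let $T^{(l)}\to T$ and let $\bz^{(l)}\to\bz$ be local minimizers for $T^{(l)}$. Each root $a$ of the limit polynomial $\omega$ is a limit of roots $a_l$. For large $l$, these can be moved to the right if $a<1$, and to the left if $a>0$. If $a\in(0,1)$ is multiple, there are two roots $a_l,b_l\to a$, and $(z-a_l)(z-b_l)$ can be replaced by $(z-a_l)(z-b_l)-\e$. The corresponding directional derivatives are nonnegative, and in the limit they give \eqref{e_move} and \eqref{e_split}. So $\bz$ is the minimizer for $T$. It follows that, for data close enough to $T$, all local minimizers lie in a small ball on which $\Err^2$ is strictly convex. Hence there is only one.
\end{proof}

\begin{remark}
Under these hypotheses the sets $\{\Err<c\}\subset\Omega$ are connected, since each component contains a local minimizer. Their coordinate projections are intervals. Therefore, if we fix the $j$th rate and minimize over the others, keeping their order, we obtain a quasiconvex function of that rate.
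\end{remark}

\section{An algorithm without initial guess}\label{s_algorithm}

Choose any $\kappa^{(0)}\in(\R^-)^m$, with repetitions if desired, and put
\[
\kappa^{(l+1)}=\Phi(\kappa^{(l)}).
\]
When the current rates $\kappa_j$ are distinct, one step finds the sum of a constant and $m$ exponentials whose residual is orthogonal to $I$ and to all the $E(\kappa_j)$ and $E'(\kappa_j)$. By \eqref{e_rho}, every step uses only $T$; the function $J$ need not be known.

\begin{theorem}\label{t_algorithm}
Under the hypotheses of Theorem~\ref{t_main}, for every $\kappa^{(0)}$ there is $q\in(0,1)$ such that
\[
\operatorname{dist}(\kappa^{(l)},\bk^*)\leq q^l\operatorname{dist}(\kappa^{(0)},\bk^*),\qquad l\geq0.
\]
\end{theorem}

\begin{proof}
In logarithmic coordinates, the closed ball with centre $\bk^*$ and radius $\operatorname{dist}(\kappa^{(0)},\bk^*)$ is compact and convex. On it the row sums of Corollary~\ref{c_contraction} are at most some $q<1$. Since $\Phi(\bk^*)=\bk^*$, the map $\Phi$ sends the ball into itself and is $q$-Lipschitz there.
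\end{proof}

A single step does not hide another nonconvex problem, because it is a linear program over measures.

\begin{proposition}
Let $\zeta\in(0,1)^{2m}$ and $Q_0=W(\,\cdot\,;\mathbf 0,(\zeta,1))$. Among the positive measures $\sigma$ on $[0,1]$ that agree with $\rho$ on $U_\zeta$, the Gaussian formula \eqref{e_gauss} is the only one that minimizes $\int Q_0\,d\sigma$.
\end{proposition}

\begin{proof}
The space $U_\zeta$ is a hyperplane of $U_{(\zeta,1)}$. For $\ba\in[0,1]^{2m}$, the polynomial $Q_{\ba}=W(\,\cdot\,;\ba,(\zeta,1))$ has $2m$ zeros in $[0,1]$, so it is not in $U_\zeta$. Thus $Q_{\ba}\in c(\ba)Q_0+U_\zeta$, where $c$ is continuous and never zero. As $c(\mathbf0)=1$, it is positive. So minimizing $\int Q_0\,d\sigma$ is the same as minimizing $\int Q_{\ba}\,d\sigma$. Let $\ba$ list each Gaussian node twice. Then $Q_{\ba}\geq0$ on $[0,1]$, and its integral vanishes exactly when $\sigma$ is supported on those nodes. The constraints then determine the weights.
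\end{proof}

\section{Fitting a single exponential decay: quasiconvexity of $\Err$}\label{s_single}

We now take $m=1$, the case in the question of \cite{tac}. The instants are arbitrary unless we say otherwise, and $T$ need not be admissible. Assume that $n\geq4$ and that $T$ is strictly decreasing.

For $k<0$, let $u(k)$ be the normalized projection of $E(k)$ onto $I^\perp$, and put $\phi_T(k)=\langle T,u(k)\rangle$. Then
\begin{equation}\label{e_phi}
\Err(k)^2=\text{constant}-\phi_T(k)^2.
\end{equation}
We have $\phi_T>0$, because $T$ and $E(k)$ are both strictly decreasing. A sequence is called \emph{unimodal} if it is first nondecreasing and then nonincreasing, either part being possibly empty. The next lemma transfers information from one data vector to another.

\begin{lemma}\label{l_compare}
Let $T$ and $T^*$ be strictly decreasing, with drops $\delta_i$ and $\delta_i^*$. If $\delta_i/\delta_i^*$ is unimodal and $\phi_T'(k_0)=\phi_{T^*}'(k_0)=0$, then $\phi_{T^*}''(k_0)<0$ implies $\phi_T''(k_0)<0$.
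\end{lemma}

\begin{proof}
Multiply $T^*$ by a positive number and add a constant, so that $B=T-T^*$ is orthogonal to $I$ and $u(k_0)$. It is also orthogonal to $u'(k_0)$. Hence $g(k)=\langle B,E(k)\rangle$ vanishes at $0$ and has a double zero at $k_0$. We may assume $B\neq0$.

The indices with $B_i>B_{i+1}$ are those with $\delta_i/\delta_i^*>1$, and they are consecutive. So $B$ has no subsequence with signs $+,-,+,-$. By Descartes' rule for exponential sums, the number of real zeros of $g$ is at most the number of sign changes of $B$. It follows that $B$ has exactly three sign changes, with pattern $-,+,-,+$, and that $g$ has no further zeros.

Thus $g$ is positive for large $k$ and changes sign only at $0$. So $g\leq0$ on $\R^-$, and $g''(k_0)\leq0$. Finally, $u''(k_0)$ is a positive multiple of $E''(k_0)$ plus a combination of $I$, $E(k_0)$ and $E'(k_0)$. Therefore $\langle B,u''(k_0)\rangle\leq0$, that is, $\phi_T''(k_0)\leq\phi_{T^*}''(k_0)<0$.
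\end{proof}

\begin{theorem}\label{t_single}
Let $m=1$ and $n\geq4$, and let $T$ be strictly monotone. Then $\Err$ is strictly quasiconvex on $\R^-$ in each of the following cases.
\begin{enumerate}
\item The instants are equally spaced, and the polygonal line through the points
\[
\big(\log i,\ \log|T_i-T_{i+1}|\big),\qquad1\leq i<n,
\]
is concave.
\item The instants are arbitrary and $T_i=f(t_i)$, where $f'$ is continuous and nowhere zero on $[t_1,t_n]$ and $\log|f'|$ is concave there.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $T$ by $-T$ if necessary, we assume that it is decreasing. It suffices to prove that $\phi_T'(k_0)=0$ implies $\phi_T''(k_0)<0$. For then $\phi_T$ is either strictly monotone, or strictly increasing and then strictly decreasing, and \eqref{e_phi} gives the result. In each case we find a suitable $T^*$ for Lemma~\ref{l_compare}.

In the first case take $t_i=i-1$. For $\alpha>0$, let $T^\alpha$ have drops $i^{-\alpha}$. It satisfies \eqref{e_admissible} with
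\[
J(y)=\frac{e^{\alpha y}}{4\Gamma(\alpha)\sinh^2(e^y/2)}.
\]
The derivative of $\log\sinh(e^y/2)$ is $v\coth v$ with $v=e^y/2$, which increases. So $J$ is log-concave and $T^\alpha$ is admissible.

Let $z_0=e^{k_0}$. The vector $u'(k_0)$ corresponds to a nonzero polynomial $Q=\sum_iq_iz^{i-1}\in U_{(z_0,z_0)}$, and $Q(z_0)=0$ because $u'(k_0)\perp E(k_0)$. By Lemma~\ref{l_chebyshev}, this zero is simple and is the only one in $[0,\infty)$. Hence $Q(0)Q(1)<0$. Now
\[
\phi_{T^\alpha}'(k_0)=\sum_iq_i\,i^{-\alpha}
\]
tends to $Q(1)$ as $\alpha\to0$ and to $Q(0)$ as $\alpha\to\infty$. So it vanishes for some $\alpha>0$, and for that $\alpha$ Theorem~\ref{t_main} gives $\phi_{T^\alpha}''(k_0)<0$. The sequence $\delta_i\,i^\alpha$ is unimodal, since its logarithm is concave in $\log i$. Thus $T^*=T^\alpha$ serves.

In the second case take $T^*=E(k_0)$. Then $\phi_{T^*}(k)$ is a positive multiple of $\langle u(k_0),u(k)\rangle$, whose first two derivatives at $k_0$ are $0$ and $-\|u'(k_0)\|^2<0$. The quotient $\delta_i/\delta_i^*$ is a weighted mean over $[t_i,t_{i+1}]$ of the log-concave function $|f'(t)|e^{-k_0t}/|k_0|$. Choose one of these intervals that contains a maximum of that function. The means are nondecreasing before it and nonincreasing after it. If it has two neighbours, its own mean is at least the smaller of theirs. So the quotients are unimodal.
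\end{proof}

In both cases, the minimizer of $\Err$ on a compact interval lies between the neighbours of the best point of any grid on that interval. This is the property on which TAC relies, now for the Euclidean norm. The first condition consists of $n-3$ inequalities among the observations.

\section{Fitting multiexponential decays in stress relaxation}\label{s_relax}

\begin{corollary}\label{c_spectrum}
Let $f$ be a nonconstant function of the form \eqref{e_spectrum} with $H$ log-concave. If $t_i=t_1+(i-1)h$ with $t_1\geq h/2$, then $T=(f(t_1),\ldots,f(t_n))$ is admissible. Hence Theorems~\ref{t_main} and~\ref{t_algorithm} hold for every $m$ with $2m+2\leq n$.
\end{corollary}

\begin{proof}
A change of the unit of time translates $H$, so we may take $h=1$. With $z=\exp(-e^y)$, the drops are $\delta_i=\int z^{i-1}(1-z)z^{t_1}H(y)\,dy$. Thus \eqref{e_admissible} holds with
\[
J(y)=H(y)\cdot\exp\big(-(t_1-\tfrac12)e^y\big)\cdot\frac1{2\sinh(e^y/2)},
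\]
and the three factors are log-concave.
\end{proof}

The corollary covers the power laws $t^{-\alpha}$ and $(1+t)^{-\alpha}$, $\alpha>0$, whose spectra are multiples of $e^{\alpha y}$ and $\exp(\alpha y-e^y)$. It covers log-normal spectra, where $H$ is Gaussian, and box spectra, where $H$ is constant on a bounded interval and zero outside. It also covers $\exp(-t^\alpha)$ for $0<\alpha\leq1/2$. Indeed, Simon \cite{simon} proved that the logarithm of a positive $\alpha$-stable variable has a log-concave density in that range.

The next result shows that the hypotheses matter already for one exponential. Its first item identifies log-concavity as the exact condition on the shape of a spectrum, when the spectrum may be tilted and broadened.

\begin{proposition}\label{p_sharp}
Let $m=1$.
\begin{enumerate}
\item Let $g$ be positive and continuous on a nondegenerate compact interval and zero outside it. Consider the spectra $H(y)=e^{ay}g(by)$ and the instants $h,2h,\ldots,nh$. Then $\Err$ is quasiconvex for all $a\in\R$, $b>0$, $h>0$ and $n\geq4$ if and only if $g$ is log-concave.
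\item For $f(t)=t^{-1/4}$, $t_i=10^{-4}+i-1$ and large $n$, the function $\Err$ is not quasiconvex.
\item There are $\alpha>0$ and $L>1$ such that, for $f(t)=t^{-\alpha}$ observed at $L,L^2,L^3,L^4$, the function $\Err$ is not quasiconvex.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that $f$ decreases to $0$ and that the instants have step $h$. The mean of $T$ tends to $0$ as $n\to\infty$, so
\[
\phi_T(k)\longrightarrow\Psi(z)=\sqrt{1-z^2}\,\sum_{i\geq1}f(t_i)z^{i-1},\qquad z=e^{kh}.
\]
By \eqref{e_phi}, quasiconvexity fails for large $n$ as soon as $\Psi$ is smaller at some point than at a point on each side of it.

In the first item, sufficiency follows from Corollary~\ref{c_spectrum}. If $g$ is not log-concave, there are $a_0\in\R$ and points $y_1<y_2<y_3$ interior to the interval such that $\tilde g(y)=e^{a_0y}g(y)$ satisfies $\tilde g(y_2)<\tilde g(y_1)=\tilde g(y_3)$. Take $H(y)=e^{y/2}\tilde g(by)$ and $c=0$ in \eqref{e_spectrum}. For $k=-e^v$ and $h\to0$,
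\[
\sqrt h\,\Psi(e^{kh})\longrightarrow\sqrt{2|k|}\int_0^\infty f(t)e^{kt}\,dt
=\frac1{\sqrt2}\int_{\R}\frac{\tilde g(by)}{\cosh((y-v)/2)}\,dy.
\]
At $v=y_l/b$, the last expression tends to $\sqrt2\,\pi\,\tilde g(y_l)$ as $b\to0$. So it is enough to choose first $b$ small, then $h$ small and then $n$ large.

In the second item, $f(t_1)=10$ and $f(t_i)<1$ for $i>1$. Hence
\[
\Psi(1/4)\geq\frac{10\sqrt{15}}4>\frac{11\sqrt3}2\geq\Psi(1/2),
\]
while $\Psi(z)$ grows like $(1-z)^{-1/4}$ as $z\to1$.

For the third, begin with $T=(3,2,1,0)$ and the rates $L^{-2}\log0.6$, $-L^{-5/2}$ and $L^{-3}\log0.4$, which are in increasing order for large $L$. As $L\to\infty$, the vectors $E(k)$ tend to
\[
(1,0.6,0,0),\qquad(1,1,0,0),\qquad(1,1,0.4,0),
\]
and the squared errors tend to $1/2$, $1$ and $1/2$. Fix $L$ so that the middle error is strictly the largest. As $\alpha\to0$, the vector with entries $(t_i^{-\alpha}-t_4^{-\alpha})/(\alpha\log L)$ tends to $(3,2,1,0)$. Hence the same strict inequalities hold for $t^{-\alpha}$ when $\alpha$ is small.
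\end{proof}

\section{Final Remarks}

Replacing $T$ by $-T$, Theorems~\ref{t_main} and~\ref{t_algorithm} also apply to the corresponding increasing records, with negative coefficients $\lambda_j$.

Theorem~\ref{t_main} tolerates small perturbations of the data, but our argument does not estimate how much noise is allowed. Likewise, Theorem~\ref{t_algorithm} gives no explicit value for $q$.

By Proposition~\ref{p_sharp}, some lower bound on $t_1/h$ is needed in Corollary~\ref{c_spectrum}; we do not know whether $1/2$ is the best one. It would also be interesting to describe all the sequences of instants for which an analogue of Proposition~\ref{p_dilation} holds.

\end{document}
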